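# A Short Queue Suffices for Self-Play Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We present *Queued Self-Play* (`QSP`), a reduction from computing Minimax Winners to no-regret learning. Swamy et al. (2024) proved that a no-regret learner playing against itself finds a $2\mathsf{Reg}(T)/T$-approximate Minimax Winner. Their theorem needs the exact win rate of every policy against the learner's mixture in every round. We obtain the same guarantee for the same learners, up to an additive $O(\epsilon)$, by comparing only against a short queue of individual policies. The length of the queue is governed by the *discrepancy* of the preference function, which the algorithm need not know. When preferences are averaged over any population of transitive raters, $\widetilde O(1/\epsilon)$ opponents and $\widetilde O(n/\epsilon)$ evaluations of the preference function suffice for $n$ policies. The best previous bounds known to us are $\widetilde O(1/\epsilon^2)$ and $\widetilde O(n/\epsilon^2)$. We prove that both new bounds are optimal up to logarithmic factors for $\epsilon\ge1/n$, even among randomized algorithms.

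## 1 Introduction

Reinforcement learning from human feedback (RLHF) optimizes a policy from comparisons. Once comparisons are averaged over many raters they can contain cycles, and no reward function explains them. A *Minimax Winner* (MW), a mixture of policies that no policy beats on average, exists regardless.

The main theorem of Swamy et al. (2024) reduces finding an MW to no-regret learning. Their algorithm, `SPO`, rewards each policy by its win rate against the learner's current mixture. With $n$ policies, a single round of this feedback can involve all $n^2$ values of the preference function. Recent methods need as few as $\widetilde O(\epsilon^{-2/3})$ rounds (Karmarkar et al., 2026), but their rounds are equally expensive.

The usual remedy is to sample opponents. The practical version of `SPO`, for example, keeps a queue of recent samples. Known guarantees for sampling pay the Monte Carlo price of about $\epsilon^{-2}$ opponents, as they have since Grigoriadis and Khachiyan (1995). We show that this price is avoidable for the population preferences that motivate MWs. Our contributions are as follows.

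**1. We strengthen the self-play reduction.** For every preference function and every no-regret learner, `QSP` keeps the $2\mathsf{Reg}(T)/T$ guarantee up to $O(\epsilon)$. Once $\mathsf{Reg}(T)\le\epsilon T$, it uses $\widetilde O(k_\epsilon)$ opponents in total, however large $T$ is. Here $k_\epsilon$ is the sample size at which the *best* split of a sample into halves is $\epsilon$-accurate. Monte Carlo rates correspond to a *random* split.

**2. We obtain a quadratic improvement for populations.** For any average of transitive raters, $k_\epsilon=\widetilde O(1/\epsilon)$. A maximum-entropy variant of `QSP` also makes the dependence on $\log n$ linear.

**3. We prove a matching lower bound.** It holds for populations of just four rankings.

| Approach | Preferences | Opponents | Comparisons |
|---|---|---|---|
| `SPO` with Hedge | any | $O(\epsilon^{-2}\log n)$ mixtures | $n^2$ |
| Karmarkar et al. (2026) | any | $\widetilde O(\epsilon^{-2/3})$ mixtures | $n^2$ |
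| Grigoriadis and Khachiyan (1995) | any | $O(\epsilon^{-2}\log n)$ policies | $\widetilde O(n\epsilon^{-2})$ |
| **Theorem 2.4** | any | $\widetilde O(k_\epsilon)$ policies | $\widetilde O(nk_\epsilon)$ |
| **Corollary 2.5** | VC dimension $d$ | $\widetilde O_d(\epsilon^{-2d/(d+1)})$ policies | $\widetilde O_d(n\epsilon^{-2d/(d+1)})$ |
| **Corollary 2.5, Theorem 2.7** | population | $\widetilde O(\epsilon^{-1})$ policies | $\widetilde O(n\epsilon^{-1})$ |
| **Theorem 2.6** ($\epsilon\ge 1/n$) | population | $\Omega(\epsilon^{-1})$ policies | $\Omega(n\epsilon^{-1})$ |

*Table 1: Feedback needed for an $O(\epsilon)$-approximate MW.*

Appendix A covers related work and the sources of our techniques. All proofs are in Appendix B.

## 2 Minimax Winners via a Queue of Opponents

We first fix notation and define our complexity measure, and then give the reduction.

### 2.1 Preliminaries

Let $\Pi$ be a set of $n\ge3$ policies and let $\epsilon\in(0,1/2]$. Logarithms are natural unless marked, and $\widetilde O$ hides factors polylogarithmic in $n/\epsilon$. For a vector $x$ and $A\subseteq\Pi$, write $x(A)=\sum_{\pi\in A}x(\pi)$.

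**Preference Oracle.** A preference function is an anti-symmetric map $\mathcal P:\Pi\times\Pi\to[-1,1]$, which we extend bilinearly. In particular $\mathcal P(x,x)=0$ for every vector $x$. In an MDP, $\mathcal P(\pi,\pi')$ is the expected preference between independent trajectories of the two policies.

A *comparison* returns one value $\mathcal P(\pi,\pi')$. This is the observation in the bandit model of Swamy et al. (2024), and we let the algorithm choose the pair. Using $\pi'$ as an *opponent* means reading $\mathcal P(\cdot,\pi')$. It costs at most $n$ comparisons, paid once.

The exploitability of $q\in\Delta(\Pi)$ is
$$\mathsf{Expl}(q)=\max_{\pi}\mathcal P(\pi,q)\ \ge\ \mathcal P(q,q)=0 .$$
The duality gap of $(q,q)$ is $2\,\mathsf{Expl}(q)$. We call $q$ a *$\gamma$-approximate MW* if this gap is at most $\gamma$.

**Definition 2.1.** An algorithm $\mathcal O$ has regret $\mathsf{Reg}(T)$ if, for all losses $\ell_t:\Pi\to[-1,1]$, its iterates $p_t=\mathcal O(\ell_{1:t-1})\in\Delta(\Pi)$ satisfy $\sum_{t\le T}\ell_t(p_t)-\min_\pi\sum_{t\le T}\ell_t(\pi)\le\mathsf{Reg}(T)$.

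**Definition 2.2.** A *transitive rater* is a preference function $\mathcal P_v$ for which some ordering of the options makes every row $\mathcal P_v(\pi,\cdot)$ monotone. A *population preference* is any average of transitive raters.

Transitive raters include $\phi(r(\pi)-r(\pi'))$ for any reward $r$ and any odd nondecreasing link $\phi:\mathbb R\to[-1,1]$. Rankings, Bradley–Terry raters and Thurstone raters are examples. The number of raters is unrestricted, their average may be cyclic, and the algorithm never sees an individual rater.

A population preference over *trajectories* induces one over *policies*, whatever the dynamics. To see this, draw a rater $v$ and, independently for each $\pi$, a trajectory $\xi_\pi\sim\pi$. Then $(\pi,\pi')\mapsto\mathcal P_v(\xi_\pi,\xi_{\pi'})$ is a transitive rater on $\Pi$, and its expectation is $\mathcal P$. Non-Markovian rewards are therefore covered.

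### 2.2 A Brief Introduction to Discrepancy

Discrepancy theory asks how evenly a list can be split. Define
$$D(k)=\max_{j\le k}\ \max_{\pi_1,\dots,\pi_{2j}\in\Pi}\ \min_{\substack{\sigma\in\{\pm1\}^{2j}\\ \sum_i\sigma_i=0}}\ \max_{\pi\in\Pi}\Big|\sum_i\sigma_i\mathcal P(\pi,\pi_i)\Big|,$$
where the list may contain repeats. We will use the following consequence.

> **Halving.** A list of $2k$ policies can be split into two equal halves so that keeping either half changes its average preference against every policy by at most $D(k)/(2k)$.

Our complexity measure is
$$k_\epsilon=\min\{k\ge1:\ 1+D(k)\le\epsilon k\}.$$

**Lemma 2.3.**

1. *For every $\mathcal P$, $D(k)\le\sqrt{8k\log 2n}$, so $k_\epsilon=O(\epsilon^{-2}\log n)$.*
2. *If the sets $\{\pi':\mathcal P(\pi,\pi')>c\}$, for $\pi\in\Pi$ and $c\in\mathbb R$, have VC dimension at most $d$, where $d\ge2$, then $k_\epsilon=O_d(\epsilon^{-2d/(d+1)})$.*
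3. *For a population preference, $D(k)=O(\log(2k)\sqrt{\log 2n})$, so $k_\epsilon=\widetilde O(1/\epsilon)$. If the innermost maximum in $D(k)$ is restricted to any $r$ policies, the bound on $D(k)$ holds with $r$ in place of $n$.*

The first bound has the order of Hedge's regret after $k$ rounds. The other two are polynomially smaller.

Halving shows that sparse approximate MWs exist, but it does not find one cheaply. To halve a sample, one must first read all of it. Moreover, the distribution we want to sample is the unknown MW itself.

### 2.3 `QSP`: Queued Self-Play

We keep a slowly growing *envelope* $\nu_t$ over the learner's iterates and sample the queue from it. The random numbers used for sampling are fixed once, so old opponents are reused. The learner is penalized wherever it exceeds the envelope.

> **Algorithm 1: `QSP`**
>
> **Input:** learner $\mathcal O$, rounds $T$, accuracy $\epsilon$.
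>
> Set $K=\lceil\epsilon T\rceil$, $\nu_1\equiv1/n$, $m=1$, and $\mathcal Q=\{\pi_0\}$ for an arbitrary $\pi_0$. Draw independent clocks $\tau_\pi\sim\mathrm{Exponential}(1)$.
>
> **For** $t=1,\dots,T$:
> 1. Get $p_t$ from $\mathcal O$. Let $E_t=\{\pi:p_t(\pi)>\nu_t(\pi)\}$. Let $x_t$ equal $p_t$ off $E_t$ and $0$ on $E_t$.
> 2. Add to $\mathcal Q$ every $\pi$ with $\tau_\pi\le m\nu_t(\pi)$.
> 3. If some $\pi'\in\mathcal Q$ has $\mathcal P(x_t,\pi')\le\epsilon$, let $\pi_t$ be the first such policy in a fixed order. Otherwise double $m$ and return to Step 2.
> 4. Give $\mathcal O$ the loss $\ell_t(\pi)=1$ on $E_t$ and $\ell_t(\pi)=-\mathcal P(\pi,\pi_t)$ off $E_t$.
> 5. Set $\nu_{t+1}=n^{1/K}\nu_t$ on $E_t$ and $\nu_{t+1}=\nu_t$ off $E_t$.
>
> **Return** $\bar q$, the uniform mixture of $\pi_1,\dots,\pi_T$.

Nothing leaves the queue, and the only opponents are its members. We now come to the main result.

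**Theorem 2.4.** *Let $\mathcal P$ be any preference function, let $\mathcal O$ satisfy Definition 2.1, and let $\epsilon T\ge\log n$. Then Algorithm 1 always returns a*
$$\Big(\frac{2\,\mathsf{Reg}(T)}{T}+10\epsilon\Big)\text{-approximate Minimax Winner.}$$
*For every $\delta\in(0,1)$, with probability at least $1-\delta$ its final queue satisfies*
$$|\mathcal Q|\le C\Big(1+\frac{\mathsf{Reg}(T)}{\epsilon T}\Big)\,k_\epsilon\,\log^2 n\,\log\frac n\delta\,\log\frac4\epsilon ,$$
*where $C$ is an absolute constant.*

*Proof Sketch.* A fixed policy is penalized at most $K$ times, so the penalties barely affect the comparator. The learner pays whenever the envelope grows, so its regret bound keeps the envelope's mass logarithmic.

It remains to bound $m$. Since $x_t$ ties with itself, it can beat the whole queue by $\epsilon$ only if the queue has missed policies against which $x_t$ does worse. Those against which it does worse by $2\alpha$ lie in a set that is disjoint from the queue and is described by $\widetilde O(\epsilon k_\epsilon/\alpha)$ policies. Such a set has envelope mass $\widetilde O(\epsilon k_\epsilon/(\alpha m))$. Integrating over $\alpha$ gives $m=\widetilde O(k_\epsilon)$. ∎

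Taking $T$ large enough that $\mathsf{Reg}(T)\le\epsilon T$ and applying Lemma 2.3 gives the following.

**Corollary 2.5.** *With any learner of sublinear regret, `QSP` finds a $12\epsilon$-approximate MW. With probability at least $1-1/n$, it uses $\widetilde O(1/\epsilon)$ opponents for population preferences, and $\widetilde O_d(\epsilon^{-2d/(d+1)})$ opponents under VC dimension $d$. The number of comparisons is at most $n$ times larger.*

Two questions help to place this result.

**Q1: *What changes relative to the original reduction?*** The class of learners and the term $2\mathsf{Reg}(T)/T$ are the same. The $T$ evaluations against mixtures are replaced by evaluations against $|\mathcal Q|$ single policies. For populations, a budget of $S$ comparisons now gives error $\widetilde O(n/S)$, where the bandit version of `SPO` gives $\widetilde O(\sqrt{n/S})$. For preferences of maximal discrepancy, we only recover the classical $\epsilon^{-2}$ rate, with extra logarithms.

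**Q2: *Could any algorithm do better on populations?*** It could gain at most logarithmic factors.

**Theorem 2.6.** *Let $n\ge12$, $\epsilon\le1/24$ and $k=\min\{\lfloor n/2\rfloor,\lfloor1/(24\epsilon)\rfloor\}$. Suppose a randomized algorithm returns a $2\epsilon$-approximate MW with probability at least $2/3$ for every weighted population of four rankings. Then in the worst case it uses at least $kn/12$ comparisons. If it only reads opponents, it uses at least $k/12$ of them.*

The comparison complexity of population preferences is therefore $\widetilde\Theta(n\min\{n,1/\epsilon\})$.

### 2.4 `QSP` for Long Horizons

In sequential problems $\log n$ grows with the horizon, so its exponent matters. We can make that exponent one by choosing the learner ourselves. The new learner plays the most random mixture that beats its entire queue. Formally, let
$$\mathcal C(\mathcal Q)=\{p\in\Delta(\Pi):\mathcal P(p,\pi')\ge\epsilon\text{ for all }\pi'\in\mathcal Q\},$$
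and let $z(\mathcal Q)$ maximize the Shannon entropy $\mathsf{Ent}$ over $\mathcal C(\mathcal Q)$.

> **Algorithm 2: `QSP` (Maximum-Entropy Version)**
>
> Set $L=\log(1/\epsilon)$, $m=L^4/\epsilon$, $W=\lceil14L^6/\epsilon\rceil$ and $\mathcal Q=\emptyset$.
>
> **Repeat** the following phase. Draw fresh clocks $\tau_\pi$ and set $z_0=z(\mathcal Q)$. For $s=0,1,\dots$:
> 1. Let $\theta=m\max(z_0,\dots,z_s)$ coordinatewise, and let $J=\{\pi:\tau_\pi\le\theta(\pi)\}$.
> 2. If $|J|>W$ or $J\subseteq\mathcal Q$, end the phase.
> 3. Add $J$ to $\mathcal Q$. If $\mathcal C(\mathcal Q)=\emptyset$, **return** a minimizer of $\mathsf{Expl}$ over $\Delta(\mathcal Q)$.
> 4. Set $z_{s+1}=z(\mathcal Q)$. If $\mathsf{Ent}(z_{s+1})<\mathsf{Ent}(z_0)-1$, end the phase.

Every optimization here is a convex program that involves only opponents in $\mathcal Q$.

**Theorem 2.7.** *There is an absolute constant $\epsilon_0>0$ such that, for every $\epsilon\le\epsilon_0$ and every population preference, Algorithm 2 returns a $2\epsilon$-approximate MW almost surely. The expected number of opponents, and of policy updates, is*
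$$O\Big(\frac{\log n}{\epsilon}\,\log^6\frac1\epsilon\Big).$$

Consider deterministic dynamics with a fixed start, horizon $H$ and action set $\mathcal A$, as in generating text for one prompt. Take $\Pi$ to be the $|\mathcal A|^H$ action sequences, so that $\Delta(\Pi)$ represents all history-dependent policies. Up to powers of $\log(1/\epsilon)$, Theorem 2.7 uses $H\log|\mathcal A|/\epsilon$ updates and opponent trajectories. The sequential guarantee of Swamy et al. (2024) uses $O(H^2\log|\mathcal A|/\epsilon^2)$ updates, each against an entire trajectory distribution.

## 3 Discussion

The feedback that self-play needs is controlled by discrepancy, which can be far smaller than regret. For populations of transitive raters, this determines the comparison complexity of Minimax Winners up to logarithms.

Our results concern access to the values of $\mathcal P$, as provided by a preference model. With independent one-bit labels, order $\epsilon^{-2}$ samples are needed even to choose between two policies. We also count feedback rather than arithmetic: our algorithms manipulate vectors of length $n$, and we have not optimized constants. Scalable implementations and the exact logarithmic factors remain open.

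## A Related Work

**Full Feedback.** One round of `SPO` is a matrix–vector product. Karmarkar et al. (2026) solve general matrix games with $\widetilde O(\epsilon^{-2/3})$ products. This exponent is optimal for deterministic algorithms (Kornowski and Shamir, 2026) and for randomized ones (Wu and Fang, 2026). Their model charges the same for a mixture of $n$ opponents as for one opponent, while ours charges for each.

**Sampled Feedback.** Dudík et al. (2015) study MWs in dueling bandits. The closest predecessor of our work is Grigoriadis and Khachiyan (1995), whose single-player method for anti-symmetric games samples $O(\epsilon^{-2}\log n)$ opponents. Hait et al. (2026) and Zhang (2026) obtain $t^{-1/2}$ last-iterate rates from noisy observations. Maiti et al. (2023) find exact equilibria from few entries when the equilibria have small support, which we do not assume. For elections, Charikar et al. (2025) prove that approximately dominating sets of size $O(\epsilon^{-2})$ exist, independently of $n$.

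**Sources of Our Techniques.** Repeated halving is classical (Matoušek et al., 1993). So is bounding discrepancy through a factorization (Banaszczyk, 1998; Matoušek et al., 2020). Growing a pool of constraints or opponents appears in Clarkson (1995) and McMahan et al. (2003). Increasing weights rounded with fixed randomness come from the literature on online set cover (Alon et al., 2009), and Geulen et al. (2010) reuse randomness to limit switching. Our bound on $m$ adapts margin arguments (Schapire et al., 1998).

The update in Algorithm 2 is that of TotalBoost (Warmuth et al., 2006). Its analysis uses a PAC-Bayesian change of measure (McAllester, 1999) and the Rademacher–Menshov dyadic argument. Karmarkar et al. (2026) also amortize the cost of learning a game along the path of the iterates. What we add is the envelope penalty that makes an arbitrary learner reuse its opponents, and the proof that a sampled queue then attains the discrepancy rate.

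## B Proofs

We use a standard maximal inequality. If $r$ random variables satisfy $\mathbb E e^{\lambda X_i}\le e^{\lambda^2v/2}$ for all $\lambda\in\mathbb R$, then
$$\mathbb E\max_i|X_i|\le\sqrt{2v\log 2r}.\tag{1}$$

### B.1 Proof of Lemma 2.3

*Part 1.* Pair up the list, and give the two members of each pair opposite random signs. Apply (1) with $v=4k$.

*Part 2.* Matoušek (1995) proves that a set system on $\ell$ points with VC dimension at most $d$, where $d\ge2$, has a signing whose sum on every set is $O_d(\ell^{1/2-1/(2d)})$ in absolute value. Apply this to the positions of our list.

Our family contains the whole list, so flipping $O_d(\ell^{1/2-1/(2d)})$ signs makes the signing balanced. Since
$$\mathcal P(\pi,\pi')=-1+\int_{-1}^1\mathbf 1\{\mathcal P(\pi,\pi')>c\}\,dc,$$
we get $D(k)=O_d(k^{1/2-1/(2d)})$. The bound on $k_\epsilon$ follows.

*Part 3.* Transitive raters form a compact set in finite dimension, so we may write $\mathcal P=\sum_v\lambda_v\mathcal P_v$ as a finite convex combination. Fix a list $\pi_1,\dots,\pi_\ell$ of even length $\ell\le2k$, and let $\Lambda=1+\lceil\log_2\ell\rceil$.

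Sort the list in the order of rater $v$. Each row of $\mathcal P_v$ becomes a monotone sequence in $[-1,1]$. It is therefore a linear combination of prefix indicators whose coefficients have absolute sum at most $3$. Each prefix is a disjoint union of at most $\Lambda$ dyadic intervals, and each position lies in $\Lambda$ dyadic intervals. Using one coordinate per interval gives
$$\mathcal P_v(\pi,\pi_i)=\langle a_{v,\pi},b_{v,i}\rangle,\qquad\|a_{v,\pi}\|_2\le3\sqrt\Lambda,\quad\|b_{v,i}\|_2\le\sqrt\Lambda .$$
Concatenating over $v$ with weights $\sqrt{\lambda_v}$ gives $\mathcal P(\pi,\pi_i)=\langle a_\pi,b_i\rangle$ with the same norm bounds.

Bansal et al. (2018) prove that for any vectors $w_i$ with $\|w_i\|_2\le1$ there are random signs satisfying
$$\mathbb E\exp\Big\langle a,\sum_i\sigma_iw_i\Big\rangle\le\exp(c\|a\|_2^2)\quad\text{for all }a,$$
where $c$ is an absolute constant. Apply this to $w_i=(b_{2i-1}-b_{2i})/(2\sqrt\Lambda)$, and give $\pi_{2i-1},\pi_{2i}$ the signs $\sigma_i,-\sigma_i$. This signing is balanced. By (1), its expected discrepancy on any $r$ rows is $O(\Lambda\sqrt{\log2r})$. ∎

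### B.2 A Lemma on Exponential Clocks

Both algorithms choose their sampling rates adaptively. The next lemma handles this dependence.

**Lemma B.1.** *Let $0=\theta_0\le\theta_1\le\cdots$ be vectors indexed by $\Pi$, and let $J_s=\{\pi:\tau_\pi\le\theta_s(\pi)\}$. Suppose $\theta_{s+1}$ is determined by $J_1,\dots,J_s$. Then for every fixed $A\subseteq\Pi$, the processes*
$$e^{\theta_s(A)}\,\mathbf 1\{A\cap J_s=\emptyset\}\qquad\text{and}\qquad2^{|J_s|}e^{-\theta_s(\Pi)}$$
*are nonnegative supermartingales that start at $1$.*

*Proof.* Fixing $J_1,\dots,J_s$ fixes $\theta_1,\dots,\theta_{s+1}$ and imposes a separate interval constraint on each clock. Let $u=\theta_{s+1}-\theta_s$. By memorylessness, each $\pi\notin J_s$ enters $J_{s+1}$ independently with probability $1-e^{-u(\pi)}$.

A set $A$ that has been missed so far is thus missed again with probability $e^{-u(A)}$, which proves the first claim. Each $\pi\notin J_s$ multiplies $2^{|J_s|}$ by an independent factor of mean $2-e^{-u(\pi)}\le e^{u(\pi)}$, which proves the second. ∎

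By Ville's inequality, such a process, or any fixed average of such processes, ever reaches a level $y$ with probability at most $1/y$.

### B.3 Proof of Theorem 2.4

Every round terminates. Repeated doubling eventually gives $\mathcal Q=\Pi$, and $\mathcal P(x_t,x_t)=0$ implies $\min_{\pi'}\mathcal P(x_t,\pi')\le0$.

**Step 1: Accuracy.** Membership in $E_t$ requires $\nu_t(\pi)<1$, and $K$ increases bring $\nu_t(\pi)$ to $1$. Each policy therefore lies in at most $K$ of the sets $E_t$. By construction,
$$\ell_t(p_t)=p_t(E_t)-\mathcal P(x_t,\pi_t)\ge p_t(E_t)-\epsilon,\qquad\ell_t(\pi)\le-\mathcal P(\pi,\pi_t)+2\cdot\mathbf 1\{\pi\in E_t\}.$$
Applying Definition 2.1 with a best response to $\bar q$ as the comparator gives
$$T\,\mathsf{Expl}(\bar q)+\sum_tp_t(E_t)\le\mathsf{Reg}(T)+\epsilon T+2K.\tag{2}$$
Since $\epsilon T\ge1$, we have $K\le2\epsilon T$. Hence $\mathsf{Expl}(\bar q)\le\mathsf{Reg}(T)/T+5\epsilon$, which is the first claim.

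**Step 2: The envelope has small mass.** Since $\mathsf{Expl}\ge0$, inequality (2) also gives $\sum_tp_t(E_t)\le\mathsf{Reg}(T)+3K$. Since $K\ge\log n$, we have $n^{1/K}-1\le2\log n/K$. Using $\nu_t(E_t)\le p_t(E_t)$, we get for every $t$
$$\nu_t(\Pi)\le1+\frac{2\log n}{K}\big(\mathsf{Reg}(T)+3K\big)\le\Big(7+\frac{2\,\mathsf{Reg}(T)}{\epsilon T}\Big)\log n.\tag{3}$$

**Step 3: Every mixture has a short description.** Write $\kappa=k_\epsilon$, so that $D(\kappa)\le\epsilon\kappa$ and $\epsilon\kappa\ge1$. Split a list of even length at most $2k$ into at most $\lceil k/\kappa\rceil$ even blocks of length at most $2\kappa$. Sign each block optimally, and multiply the blocks by independent random signs. By (1),
$$D(k)\le D(\kappa)\sqrt{2\lceil k/\kappa\rceil\log2n}\le2\epsilon\sqrt{\log n}\,\big(\kappa+\sqrt{k\kappa}\big).$$

Let $F_M$ be the set of uniform mixtures of $M$-tuples of policies. Given $p\in\Delta(\Pi)$, approximate it by an element of $F_{2^jM}$, halve $j$ times, and let $j\to\infty$. Since $F_M$ is finite, some $f\in F_M$ satisfies
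$$\|\mathcal P(p-f,\cdot)\|_\infty\le\sum_{i\ge0}\frac{D(2^iM)}{2^{i+1}M}\le4\epsilon\sqrt{\log n}\Big(\frac\kappa M+\sqrt{\frac\kappa M}\Big).$$
For $\alpha\in[\epsilon/4,1]$, take
$$M_\alpha=\Big\lceil\frac{256\,\epsilon\kappa\log n}\alpha\Big\rceil\le\frac{512\,\epsilon\kappa\log n}\alpha .$$
With $M=M_\alpha$, the error is at most $\alpha/64+\sqrt{\epsilon\alpha}/4\le\alpha$.

**Step 4: The queue hits every heavy set with a short description.** Fix any internal randomness of $\mathcal O$. The vectors $\theta=m\nu_t$, at successive executions of Step 2 of the algorithm, satisfy the hypothesis of Lemma B.1. The queue is then $J\cup\{\pi_0\}$, where $J=\{\pi:\tau_\pi\le\theta(\pi)\}$.

Let $\mathcal F_M$ be the family of nonempty sets $\{\pi:\mathcal P(f,\pi)<c\}$ with $f\in F_M$ and $c\in\mathbb R$. It does not depend on the clocks, and $|\mathcal F_M|\le n^{M+1}$. Apply Ville's inequality at level $(2n)^{M+1}/\delta$ to each member, and take a union bound over members and over $M\ge1$. With probability at least $1-\delta/2$, after every execution of Step 2 and for all $M$,
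$$A\in\mathcal F_M,\ \ A\cap\mathcal Q=\emptyset\quad\Longrightarrow\quad m\nu_t(A)\le4M\log(n/\delta).\tag{4}$$

**Step 5: The rate $m$ stays small.** Assume (4), and suppose the algorithm is about to double $m$ in round $t$. Then $\mathcal P(x_t,\cdot)>\epsilon$ on the nonempty set $\mathcal Q$, so $w=x_t(\Pi)\in(\epsilon,1]$. Put $g=\mathcal P(x_t/w,\cdot)$ and $c=\epsilon/w<1$. Then $g>c$ on $\mathcal Q$, and anti-symmetry gives $\sum_\pi x_t(\pi)g(\pi)=0$. Therefore
$$\epsilon=\sum_\pi x_t(\pi)\big(c-g(\pi)\big)\le2\int_0^1x_t\big(\{g<c-2\alpha\}\big)\,d\alpha.\tag{5}$$

The range $\alpha<\epsilon/4$ contributes at most $\epsilon/2$ to the right side. For $\alpha\ge\epsilon/4$, Step 3 gives $f\in F_{M_\alpha}$ with $\|\mathcal P(f,\cdot)-g\|_\infty\le\alpha$. The set $A=\{\mathcal P(f,\cdot)<c-\alpha\}$ contains $\{g<c-2\alpha\}$ and is disjoint from $\mathcal Q$. Since $x_t\le\nu_t$, (4) bounds the integrand by $4M_\alpha\log(n/\delta)/m$. Thus
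$$\frac\epsilon2\le\frac{2^{12}\,\epsilon\kappa\log n\,\log(n/\delta)}{m}\,\log\frac4\epsilon .$$
Allowing for the last doubling, $m\le2^{14}\kappa\log n\,\log(n/\delta)\log(4/\epsilon)$ throughout the run.

Finally, apply Ville's inequality to the second process of Lemma B.1. With probability at least $1-\delta/2$, we always have $|J|\log2\le m\nu_t(\Pi)+\log(2/\delta)$. Combining this with (3) and the bound on $m$ proves the theorem. ∎

### B.4 Proof of Theorem 2.6

**The instance.** Split $\Pi$ into a set $B$ of size $k$ and a set $A$ of size $n-k\ge n/2\ge6$. Choose a map $h:A\to B$ and an element $a^\star\in A$, uniformly and independently. Let $\lambda=1/(2k+1)$, so that $\lambda\ge8\epsilon$. Preferences within $A$ and within $B$ are zero, and
$$\mathcal P(b,a)=\lambda\big(2k\cdot\mathbf 1\{a\ne a^\star,\ h(a)=b\}-1\big)\qquad(a\in A,\ b\in B).$$

This is a population of four rankings, built as follows.

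- Group each $b$ with the policies $a\ne a^\star$ that have $h(a)=b$, and leave $a^\star$ in a group alone. Take two rankings that list the groups in opposite orders. Both put $b$ first within its group, and they list its other members in opposite orders. Give each the weight $k\lambda$.
- Take two rankings that put $A$ above $B$ and use opposite orders within each set. Give each the weight $\lambda/2$.

The weights sum to one, and the weighted average is $\mathcal P$.

**A good output reveals $a^\star$.** For every $q\in\Delta(\Pi)$,
$$2\,\mathsf{Expl}(q)\ge\mathcal P(a^\star,q)+\frac1k\sum_{b\in B}\mathcal P(b,q)=\lambda q(B)+\lambda\big(q(A)-2q(a^\star)\big)=\lambda\big(1-2q(a^\star)\big).$$
So $\mathsf{Expl}(q)\le\epsilon$ forces $q(a^\star)\ge3/8$. At most two policies can have that much mass.

**Finding $a^\star$ is costly.** Suppose the algorithm uses at most $S$ comparisons. Run it on the *null* instance, in which the condition $a\ne a^\star$ is dropped. Say that $a$ is *hit* if this run compares $a$ with $h(a)$.

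Fix $a$, the algorithm's randomness, and $h$ off $a$. Until $a$ is hit, the distinct elements of $B$ compared with $a$ follow a fixed list, of some length $s\le k$. So $a$ is hit with probability $s/k$, while the expected number of its comparisons with $B$ is at least
$$\sum_{j=1}^s\Big(1-\frac{j-1}k\Big)\ge\frac s2.$$
Averaging and summing over $a$, the expected number of hit policies is at most $2S/k$.

The null run is independent of $a^\star$, and it equals the real run unless $a^\star$ is hit. Success therefore requires that $a^\star$ is hit, or is one of the at most two heavy policies in the null output. Hence $2/3\le(2S/k+2)/|A|$, which gives
$$S\ge k\big(|A|/3-1\big)\ge kn/12 .$$
An opponent costs at most $n$ comparisons, which gives the second claim. ∎

### B.5 Proof of Theorem 2.7

Throughout, $\epsilon$ is below a sufficiently small absolute constant. In particular, $W\le\epsilon^{-2}$ and $2+\log_2W\le3L$.

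If $\mathcal C(\mathcal Q)=\emptyset$, then $\max_p\min_{\pi'\in\mathcal Q}\mathcal P(p,\pi')<\epsilon$. By the minimax theorem, the output has exploitability below $\epsilon$.

Say that a phase *fails* if it ends in Step 2 of the algorithm. The entropy of $z(\mathcal Q)$ lies in $[0,\log n]$ and never increases, so at most $1+\log n$ phases do not fail. Each phase adds at most $W$ opponents, and the policy is recomputed only when the queue grows. It therefore suffices to show that, given the past, a phase fails with probability at most $1/4$. The expected number of opponents is then at most $\frac43(1+\log n)W$.

Condition on the past, so that $z_0$ is fixed. Lemma B.1 applies within the phase. The sets $\mathcal C(\mathcal Q)$ are convex and nested, so the Pythagorean inequality for entropy maximization (Csiszár, 1975) gives
$$\|\sqrt{z_j}-\sqrt{z_i}\|_2^2\le\mathrm{KL}(z_j\|z_i)\le\mathsf{Ent}(z_i)-\mathsf{Ent}(z_j)\qquad(i\le j).\tag{6}$$
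The first inequality is the standard bound on Hellinger distance. Whenever Step 1 of the algorithm is executed, $\mathsf{Ent}(z_0)-\mathsf{Ent}(z_s)\le1$. Also $s\le W$, because every earlier iteration added a policy.

**Step 1: The event $|J|>W$ has probability at most $1/8$.** For each $i\le\log_2W$, define the vector
$$R_i=\Big(\sum_{j:\ (j+1)2^i\le s}\big(\sqrt{z_{(j+1)2^i}}-\sqrt{z_{j2^i}}\big)^2\Big)^{1/2},$$
with all operations coordinatewise. Telescoping (6) gives $\|R_i\|_2\le1$. Expanding $j$ in binary gives $\sqrt{z_j}\le\sqrt{z_0}+\sum_iR_i$ for every $j\le s$. Hence
$$\theta(\Pi)=m\,\big\|\max_{j\le s}\sqrt{z_j}\big\|_2^2\le m(2+\log_2W)^2\le9mL^2 .$$
By Lemma B.1 and Ville's inequality, with probability at least $7/8$ we always have $|J|\le3+9mL^2/\log2\le W$.

**Step 2: A good event.** Let $N$ be the power of two in $[\epsilon^{-3},2\epsilon^{-3})$. By Lemma 2.3(3), any even list of at most $N$ policies has a balanced signing with discrepancy at most $C_0L^{3/2}$ on any given $4\epsilon^{-3}$ or fewer rows. Here $C_0\ge1$ is absolute.

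Consider the scales $\alpha=2^i\epsilon/4\le1$ with $i\ge0$. There are at most $2L$ of them. For each scale, let $M$ be the least power of two that is at least $2C_0L^{3/2}/\alpha$. Then $M\le N$ and $\alpha M=O(L^{3/2})$. Identify a tuple $f\in\Pi^M$ with its uniform mixture, and set
$$U_f=\{\pi:\mathcal P(f,\pi)<\epsilon-\alpha\},\qquad Z_\alpha=\mathbb E_{f\sim z_0^{\otimes M}}\Big[e^{\theta(U_f)}\,\mathbf 1\{U_f\cap J=\emptyset\}\Big].$$
By Lemma B.1 and Ville's inequality, with probability at least $7/8$ we have $Z_\alpha\le16L$ at all times and all scales.

We show that on this event the phase never reaches a state with $|J|\le W$ and $J\subseteq\mathcal Q$. Suppose it does. Write $z=z_s$, $g=\mathcal P(z,\cdot)$ and $A_\alpha=\{g<\epsilon-2\alpha\}$. In this state $g\ge\epsilon$ on $J$, $\theta\ge mz$, and $\mathrm{KL}(z\|z_0)\le1$.

**Step 3: Many tuples detect $A_\alpha$.** Fix a scale with $z(A_\alpha)>0$, and let
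$$G=\{f\in\Pi^M:\ U_f\cap J=\emptyset\ \text{ and }\ z(U_f)\ge z(A_\alpha)/2\}.$$
We claim that $z_0^{\otimes M}(G)\ge e^{-O(ML)}$.

Consider the following experiment, used only in the analysis. Draw $X_1,\dots,X_N$ from $z$, and $Y_1,\dots,Y_{N+3}$ from $z$ conditioned on $A_\alpha$, all independently. Let $V=J\cup\{Y_1,\dots,Y_{N+3}\}$, so $|V|\le4\epsilon^{-3}$. Repeatedly halve the list $X$ using a low-discrepancy signing for the rows $V$, and keep a uniformly random one of the two halves each time. Stop at a tuple $f$ of length $M$, listed in index order. Let $\rho$ be the law of $f$.

By Hoeffding's inequality, the average of $\mathcal P(X_i,\cdot)$ is within $\alpha/2$ of $g$ on $V$, except with probability $8\epsilon^{-3}e^{-N\alpha^2/8}\le1/8$. The halvings add error at most $C_0L^{3/2}/M\le\alpha/2$. So with probability at least $7/8$, the set $U_f$ misses $J$ and contains every $Y_i$.

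Given $X$, there are at most $2^N$ candidates for $f$. For a candidate with $z(U_f)<z(A_\alpha)/2$, the set $U_f$ contains every $Y_i$ with probability at most $2^{-N-3}$. A union bound now gives $\rho(G)\ge3/4$.

Since $f$ is a subtuple of $X$, we have $\rho\le\binom NMz^{\otimes M}$ pointwise. Given $X$ and $Y$, each index survives with probability exactly $M/N$. Therefore
$$\mathrm{KL}(\rho\,\|\,z_0^{\otimes M})\le M\log N+\mathbb E\sum_{i=1}^M\log\frac{z(f_i)}{z_0(f_i)}=M\log N+M\,\mathrm{KL}(z\|z_0)=O(ML).$$
By data processing, the left side is at least $\rho(G)\log\big(1/z_0^{\otimes M}(G)\big)-\log2$. This proves the claim.

**Step 4: Contradiction.** Since $\theta\ge mz$,
$$16L\ge Z_\alpha\ge z_0^{\otimes M}(G)\,e^{mz(A_\alpha)/2}.$$
So $z(A_\alpha)=O(ML/m)$, and $\alpha z(A_\alpha)=O(L^{5/2}/m)$ at every scale. As in (5), anti-symmetry gives
$$\epsilon=\sum_\pi z(\pi)\big(\epsilon-g(\pi)\big)\le\frac\epsilon2+2\sum_\alpha\alpha\,z(A_\alpha)\le\frac\epsilon2+O\Big(\frac{L^{7/2}}m\Big)=\frac\epsilon2+O\Big(\frac\epsilon{\sqrt L}\Big).$$
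This is impossible for small $\epsilon$. A phase therefore fails with probability at most $1/8+1/8=1/4$. ∎
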